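# An exact condition on the exponents in anchored split feasibility iterations for asymptotically strictly pseudo-nonspreading mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic split feasibility iteration of Quan and Chang (J. Inequal. Appl. 2014:69) with arbitrary exponents and without any continuity assumption on the mappings. We assume that a solution exists, that the step sizes stay inside their usual ranges, and that the asymptotic constants satisfy a rate condition along the exponents used. The anchored iteration then converges strongly to a solution, for all such data and all admissible anchoring weights, if and only if the exponents are *nonresonant*. This property has an explicit arithmetic description, and its failure is always detected by a plane rotation. For nonresonant exponents the unanchored iteration converges weakly under a summability condition. This corrects and extends the theorem of Quan and Chang, which fails when the families have more than one member. For asymptotically nonexpansive mappings and weights of order $1/n$, nonresonance in density suffices, so the exponents may be the primes.

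**MSC:** 47H09; 47J25; 11J71

**Keywords:** multiple-set split feasibility; asymptotically strictly pseudo-nonspreading mapping; demiclosedness; nonresonant sequence; weak and strong convergence

## 1 Introduction

All Hilbert spaces in this article are real. We write $\to$ for norm convergence, $\rightharpoonup$ for weak convergence, and $F(T)$ for the fixed point set of $T$.

Split feasibility problems go back to Censor and Elfving [1]. Versions with several sets were studied in [2, 3], and versions with fixed point constraints in [4, 5]. Given a bounded linear operator $A:H_1\to H_2$ and mappings $S_i:H_1\to H_1$, $T_i:H_2\to H_2$, $1\le i\le N$, the *multiple-set split feasibility problem* asks for a point of
$$\Gamma=\Big\{x\in\bigcap_{i=1}^N F(S_i):\ Ax\in\bigcap_{i=1}^N F(T_i)\Big\}.\tag{1.1}$$

**Definition 1.1** A mapping $T:H\to H$ is of class $\mathcal A_\kappa$, where $0\le\kappa<1$, if there are $\beta\ge0$ and numbers $k_m=k_m(T)\ge1$ with $k_m\to1$ such that
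$$\|T^mx-T^my\|^2\le k_m\|x-y\|^2+\kappa\|D_mx-D_my\|^2+\beta\langle D_mx,D_my\rangle\tag{1.2}$$
for all $x,y\in H$ and $m\ge1$. Here $D_m=I-T^m$.

For $\beta=2$ these are the *$\kappa$-asymptotically strictly pseudo-nonspreading* mappings of Quan and Chang [6], an asymptotic version of a class of Osilike and Isiogugu [7]. For $\beta=0$ they are the asymptotically strict pseudo-contractions, and for $\beta=\kappa=0$ the asymptotically nonexpansive mappings [8]. Since $\frac12\|v-w\|^2+2\langle v,w\rangle\ge0$, every nonexpansive mapping also satisfies (1.2) with $\beta=2$, $\kappa=\frac12$ and $k_m=1$.

**Example 1.2** The following variant of a standard nonspreading mapping shows that (1.2) does not imply continuity. On $\mathbb R$, let $Tx=1$ for $x>2$ and $Tx=0$ otherwise. Then $T^2=0$, and (1.2) holds with $\beta=2$, $\kappa=0$ and $k_m=1$.

Let $i(n)\in\{1,\dots,N\}$ be congruent to $n$ modulo $N$, and let $f:H_1\to H_1$ be a contraction. For positive integers $a_n,b_n$ and $x_1\in H_1$, consider
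$$\begin{cases}u_n=x_n+\gamma A^*(T_{i(n)}^{b_n}-I)Ax_n,\\ y_n=(1-\alpha_n)u_n+\alpha_nS_{i(n)}^{a_n}u_n,\\ x_{n+1}=t_nf(x_n)+(1-t_n)y_n.\end{cases}\tag{1.3}$$
The last line is the anchoring step of Halpern [9] and Moudafi [10]. We call the steps $lN+1,\dots,lN+N$ a *sweep*. The $2N$ sequences $(a_{lN+i})_{l\ge0}$ and $(b_{lN+i})_{l\ge0}$ are the *exponent sequences*.

The main theorem of [6] asserts weak convergence to a point of $\Gamma$ for uniformly Lipschitzian mappings with $\beta=2$, when $t_n=0$ and $a_n=b_n=n$. That assertion needs correction.

**Example 1.3** Let $N\ge2$, $H_1=H_2=\mathbb R^2$ and $A=I$. Let $S_N$ be the rotation through $2\pi/N$, and let all other mappings be the identity. These data satisfy the hypotheses of [6, Theorem 3.1], and $\Gamma=\{0\}$. However, $S_N^n$ is used only when $N\mid n$, and then $S_N^n=I$. Hence $x_n=x_1$ for all $n$.

This raises the question of which exponents work. For one mapping, the exponent $n$ goes back to Schu [11]. For cyclic families one commonly uses the number of the sweep, as in [12]. The closest earlier work that we know on general exponents $m_l$ is that of Bruck, Kuczumow and Reich [13] and Kozlowski [14]. They treat one mapping in a Banach space, under the sufficient condition that $\{l:m_{l+1}=m_l+1\}$ has bounded gaps. Split problems for related asymptotic classes are treated in [15–17], including strong convergence results. Ma and Wang [18] proved demiclosedness and convergence theorems for the case $\beta=2$.

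Write $|s|_{\mathbb T}$ for the distance from $s\in\mathbb R$ to $\mathbb Z$.

**Definition 1.4** For a sequence $(m_l)_{l\ge0}$ of positive integers, put
$$R_L(\theta)=\{l\ge0:\ |m_{l+k}\theta|_{\mathbb T}<1/L\ \text{ for }k=0,\dots,L\}.$$
The sequence is *nonresonant* if for every $\theta\in\mathbb R\setminus\mathbb Z$ the set $R_L(\theta)$ is empty for some $L$. It is *nonresonant in density* if for every such $\theta$ the upper density $\bar d(R_L(\theta))$ tends to $0$ as $L\to\infty$.

Our purpose is to show that nonresonance is the exact condition for the anchored iteration. Under hypotheses (H1)–(H3) of Section 3, iteration (1.3) converges strongly to the expected solution for all data and weights if and only if its exponent sequences are nonresonant (Theorem 3.1). Neither continuity nor semicompactness is needed. Theorem 3.2 is the corresponding weak convergence theorem for $t_n=0$. Theorem 3.4 weakens nonresonance to nonresonance in density, for asymptotically nonexpansive mappings and weights of order $1/n$. Section 4 decides nonresonance for polynomials, linear recurrences and the primes, and identifies the problem that the iteration of [6] actually solves.

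## 2 Preliminaries

We denote by $P_K$ the metric projection onto a nonempty closed convex set $K$. A mapping $T$ is *semicompact* if every bounded sequence with $z_j-Tz_j\to0$ has a norm convergent subsequence. We put $e(s)=\exp(2\pi\sqrt{-1}\,s)$.

A bounded nonnegative sequence tends to $0$ *in density* if its Cesàro means tend to $0$. By the Koopman–von Neumann lemma, this is equivalent to convergence to $0$ along a set of density one. One such set serves for countably many sequences, as is seen by taking a weighted sum.

For $T\in\mathcal A_\kappa$ and $m\in\mathbb Z$, write $\rho_m(x)=\|x-T^{|m|}x\|$. Expanding the left side of (1.2) gives
$$(1-\kappa)\|D_mx-D_my\|^2\le2\langle x-y,D_mx-D_my\rangle+(k_m-1)\|x-y\|^2+\beta\langle D_mx,D_my\rangle.\tag{2.1}$$
In particular, for $p\in F(T)$,
$$(1-\kappa)\|D_mx\|^2\le2\langle x-p,D_mx\rangle+(k_m-1)\|x-p\|^2.\tag{2.2}$$

The first lemma replaces the uniform Lipschitz condition.

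**Lemma 2.1** *For $T\in\mathcal A_\kappa$ there is $\Lambda\ge1$ such that, for all $x,y\in H$ and $m,m'\in\mathbb Z$,*
$$\rho_m(x)\le\Lambda\big(\|x-y\|+\rho_m(y)\big),\tag{2.3}$$
$$\rho_{m\pm m'}(x)\le2\Lambda\big(\rho_m(x)+\rho_{m'}(x)\big).\tag{2.4}$$

*Proof* Let $m\ge1$, $K=\sup_jk_j$, $s=\|D_mx-D_my\|$ and $r=\|x-y\|+\rho_m(y)$. By (2.1),
$$(1-\kappa)s^2\le(2+\beta)rs+(K+\beta)r^2.$$
Thus either $s\le r$ or $(1-\kappa)s\le(2+2\beta+K)r$. Since $\rho_m(x)\le s+r$, this proves (2.3).

For (2.4) we may assume $m\ge m'\ge0$. By (2.3),
$$\rho_{m+m'}(x)\le\rho_{m'}(x)+\rho_m(T^{m'}x)\le\rho_{m'}(x)+\Lambda\big(\rho_{m'}(x)+\rho_m(x)\big),$$
$$\rho_{m-m'}(x)\le\Lambda\big(\rho_{m'}(x)+\|T^{m'}x-T^mx\|\big)\le\Lambda\big(2\rho_{m'}(x)+\rho_m(x)\big).\qquad\square$$

The next lemma removes continuity from the closedness, convexity and demiclosedness statements of [6]; see also [18].

**Lemma 2.2** *Let $T\in\mathcal A_\kappa$ and $d\ge1$. If $z_j\rightharpoonup z$ and $\rho_d(z_j)\to0$, then $T^dz=z$. Moreover, $F(T)$ is closed and convex.*

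*Proof* By (2.4), $\rho_{sd}(z_j)\to0$ for each $s\ge1$. Apply (2.1) to $z$ and $z_j$ with $m=sd$, and let $j\to\infty$:
$$(1-\kappa)\rho_{sd}(z)^2\le(k_{sd}-1)\sup_j\|z-z_j\|^2.$$
Hence $\rho_d(z)\le2\Lambda(\rho_{(s+1)d}(z)+\rho_{sd}(z))\to0$ as $s\to\infty$. The case $d=1$ shows that $F(T)$ is closed.

If $x$ is a convex combination of two fixed points, take the same combination of the inequalities (2.2). The inner products cancel, so $\rho_m(x)\to0$. Then $\rho_1(x)=0$ by (2.4). $\square$

**Lemma 2.3** *A sequence $(m_l)$ is nonresonant if and only if there is $L\ge1$ such that, for every $l\ge0$:*

(B1) *there are integers $c_0,\dots,c_L$ with $|c_k|\le L$ and $1\le\sum_{k=0}^Lc_km_{l+k}\le L$;*

(B2) *$\gcd(m_l,\dots,m_{l+L})=1$.*

Both properties persist when $L$ is increased.

*Proof* Assume (B1) and (B2). Let $\theta\notin\mathbb Z$, $L'\ge L$ and $l\in R_{L'}(\theta)$. By (B1), $|d\theta|_{\mathbb T}\le L(L+1)/L'$ for some $d\in\{1,\dots,L\}$. For irrational $\theta$ this is impossible when $L'$ is large. If $\theta$ has reduced denominator $q>1$ and $L'\ge q$, then $q$ divides $m_l,\dots,m_{l+L}$, contrary to (B2). So the sequence is nonresonant.

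Conversely, let $(m_l)$ be nonresonant. Suppose that for every $j$, property (B1) with $L=j$ fails at some index $l_j$. We claim that for each $L\ge2$ the open set $G_L=\{\theta:R_L(\theta)\ne\emptyset\}$ is dense.

Choose an integer $r$ with $\cos^{2r}(\pi/L)<c:=(2r+1)^{-L-1}$, and put
$$\varphi_j(\theta)=\prod_{k=0}^L\cos^{2r}(\pi m_{l_j+k}\theta).$$
The Fourier coefficients of $\cos^{2r}(\pi s)$ are nonnegative, have sum $1$ and are supported in $[-r,r]$. The constant coefficient is the largest. Therefore $\varphi_j$ is a convex combination of the functions $e(\theta\sum_kc_km_{l_j+k})$ with $|c_k|\le r$, and the frequency zero has weight at least $c$.

For $j\ge\max\{L,r\}$, every nonzero frequency has modulus greater than $j$, by the choice of $l_j$. Hence, for every nonempty bounded open interval $J$,
$$\liminf_{j\to\infty}\frac1{|J|}\int_J\varphi_j(\theta)\,d\theta\ge c.$$
Outside $G_L$ we have $\varphi_j\le\cos^{2r}(\pi/L)<c$. Thus $J$ meets $G_L$, which proves the claim. By Baire's theorem, $\bigcap_{L\ge2}G_L$ contains a noninteger, contradicting nonresonance.

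So (B1) holds with some $L_0$. A prime dividing $L_0+1$ consecutive terms is then at most $L_0$. Choose $L\ge L_0$ such that $R_L(1/p)=\emptyset$ for all primes $p\le L_0$. Then (B2) holds too. $\square$

We now prove a demiclosedness principle with varying exponents. It does not assume that $z_j-Tz_j\to0$.

**Lemma 2.4** *Let $T\in\mathcal A_\kappa$, and let $(m_l)$ satisfy* (B1) *and* (B2) *with constant $L$. Suppose that $z_j\rightharpoonup z$ and that, for some indices $l_j$,*
$$\rho_{m_{l_j+k}}(z_j)\to0,\qquad k=0,\dots,L.$$
*Then $Tz=z$.*

*Proof* Pass to a subsequence on which the coefficients and the value $d$ of the combination in (B1) are constant, and so are the residues $r_k\in\{0,\dots,d-1\}$ of $m_{l_j+k}$ modulo $d$. By (2.4), $\rho_d(z_j)\to0$. Lemma 2.2 gives $T^dz=z$.

Fix $k\le L$ and $s\ge1$, and consider the exponent $m=m_{l_j+k}+sd$. Then $D_mz=z-T^{r_k}z$ is independent of $j$, while $D_mz_j\to0$ by (2.4). Applying (2.1) to $z$ and $z_j$ yields
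$$(1-\kappa)\rho_{r_k}(z)^2\le\sup_{m\ge s}(k_m-1)\,\sup_j\|z-z_j\|^2.$$
Letting $s\to\infty$, we get $\rho_{r_k}(z)=0$. By (2.4), the set $\{m\in\mathbb Z:\rho_m(z)=0\}$ is a group. It contains $d,r_0,\dots,r_L$, whose greatest common divisor is $1$ by (B2). $\square$

For asymptotically nonexpansive mappings there is a version in density. Its proof uses the approximate monotonicity of inner products along orbits, an idea from nonlinear ergodic theory; compare [19].

**Lemma 2.5** *Let $T$ be asymptotically nonexpansive with $F(T)\ne\emptyset$, and let $(m_l)$ be nonresonant in density. Let $(z_l)$ be bounded, with $\|z_{l+1}-z_l\|\to0$ and $\rho_{m_l}(z_l)\to0$ in density. Then there is a set $G$ of density one such that every weak cluster point of $(z_l)_{l\in G}$ lies in $F(T)$.*

*Proof* The powers of $T$ are uniformly Lipschitzian, so the points $T^tz_l$ form a bounded set. Let $Y$ be the set of weak limits of subsequences $w_j=z_{l_j}$ with $\rho_{m_{l_j}}(w_j)\to0$. Fix $y\in Y$ and a corresponding subsequence. By (2.4) and a diagonal choice, there are multiples $M_j\to\infty$ of $m_{l_j}$ with $\rho_{M_j}(w_j)\to0$.

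(I) *We associate a fixed point $q_y$ with $y$.*

Let $\widetilde H\supset H$ be the Hilbert ultrapower of $H$ along a free ultrafilter. The orthogonal projection $P$ onto $H$ sends the class of a bounded sequence to its weak limit along the ultrafilter. For $t\ge0$ put $X_t=[T^tw_j]$ and $v_t=PX_t$. Thus $v_0=y$.

If $h\in\mathbb Z$ and $t+h\ge0$, then $X_{t+h}=[T^{M_j+h}T^tw_j]$. Since $k_{M_j+h}\to1$, we obtain
$$\|X_{s+h}-X_{t+h}\|\le\|X_s-X_t\|,\qquad\|X_{t+h}-p\|\le\|X_t-p\|\quad(p\in F(T))$$
whenever the indices are nonnegative. Using also $-h$, we see that these are equalities.

Fix $p\in F(T)$. The map $X_t-p\mapsto X_{t+1}-p$ extends to a linear isometry of the closed span of these vectors. By the mean ergodic theorem, $n^{-1}\sum_{t=s}^{s+n-1}X_t$ converges in norm, uniformly in $s$, to some $Z$. Put $q=q_y=PZ$. For $z\in H$,
$$\lim_{n\to\infty}\frac1n\sum_{s<n}\|X_s-z\|^2=V+\|z-q\|^2,\qquad V=\|X_0-p\|^2-\|q-p\|^2.$$
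We also have
$$\|X_{s+t}-T^tz\|^2\le k_t\|X_s-z\|^2\qquad(t\ge1).\tag{2.5}$$
Averaging over $s$ with $z=q$ gives $\rho_t(q)^2\le(k_t-1)V\to0$. Hence $Tq=q$ by (2.4).

(II) *We construct a spectral measure.*

Translate so that $q=0$. Then $\|X_t\|=r$ is constant, and (2.5) gives
$$2\langle v_s,z\rangle\le2\langle v_{s+t},T^tz\rangle+\|z\|^2-\|T^tz\|^2+(k_t-1)(r+\|z\|)^2.\tag{2.6}$$
Take $z=T^{s'}w_j$ and pass to the limit along the ultrafilter:
$$\langle v_s,v_{s'}\rangle\le\langle v_{s+t},v_{s'+t}\rangle+2r^2(k_t-1).$$
For a Banach limit $\operatorname{LIM}$, the quantity $\operatorname{LIM}_t\langle v_{s+t},v_{s'+t}\rangle$ is a positive definite function of $s-s'$. By Herglotz's theorem it equals $\int e((s-s')\theta)\,d\mu(\theta)$ for a finite positive measure $\mu$ on $\mathbb T=\mathbb R/\mathbb Z$. The uniform convergence in Step (I) gives
$$\mu(\{0\})=\lim_{n\to\infty}\operatorname{LIM}_t\Big\|\frac1n\sum_{s<n}v_{s+t}\Big\|^2=0.$$

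We have shown that $\langle v_s,v_{s'}\rangle\le\int e((s-s')\theta)\,d\mu$. Hence every finitely supported probability $\nu$ on the positive integers satisfies
$$\Big\|\sum_t\nu(t)v_t\Big\|\le\|\hat\nu\|_{L^2(\mu)},\qquad\hat\nu(\theta)=\sum_t\nu(t)e(t\theta).$$
Average (2.6) against $\nu$, with $s=0$ and $z=z_l$. For a constant $M$ independent of $l$ and $\nu$, we get
$$\langle y,z_l\rangle\le M\Big(\|\hat\nu\|_{L^2(\mu)}+\sum_t\nu(t)\big(\rho_t(z_l)+k_t-1\big)\Big).\tag{2.7}$$

(III) *We use nonresonance in density.*

Fix positive integers $L$ and $B$. Let $\nu_l$ be the distribution of $\sum_{k=0}^L\xi_km_{l+k}$, where the $\xi_k$ are independent and uniform on $\{B+1,\dots,2B\}$. By (2.3) and (2.4), $\sum_t\nu_l(t)\rho_t(z_l)\to0$ in density.

Always $|\hat\nu_l|\le1$. If $l\notin R_L(\theta)$, summing a geometric series gives $|\hat\nu_l(\theta)|\le L/(2B)$. By (2.7), the Cauchy–Schwarz inequality and the reverse Fatou lemma,
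$$\limsup_{n\to\infty}\frac1n\sum_{l<n}\langle y,z_l\rangle^+\le M\Big(\int\bar d(R_L(\theta))\,d\mu+\frac{\mu(\mathbb T)L^2}{4B^2}\Big)^{1/2}+M\sup_{t>B}(k_t-1).$$
Let $B\to\infty$ and then $L\to\infty$. Since $\mu(\{0\})=0$, the right side tends to $0$ by dominated convergence. Undoing the translation, we have
$$\langle y-q_y,z_l-q_y\rangle^+\to0\quad\text{in density}.\tag{2.8}$$

The set $Y$ lies in the closed span of the $z_l$, so it has a countable norm-dense subset $Y_0$. Choose $G$ of density one along which $\rho_{m_l}(z_l)$ and all the sequences (2.8) with $y\in Y_0$ tend to $0$. Let $z$ be a weak cluster point along $G$. Then $z\in Y$, and $\langle y-q_y,z-q_y\rangle\le0$ for every $y\in Y_0$. This implies $\|z-q_y\|\le\|z-y\|$. Since $Y_0$ is dense in $Y$ and $F(T)$ is closed, $z\in F(T)$. $\square$

## 3 Main results

For iteration (1.3), put $\delta_n=k_{a_n}(S_{i(n)})\,k_{b_n}(T_{i(n)})-1$. We use the following hypotheses.

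(H1) $T_i\in\mathcal A_\kappa$ and $S_i\in\mathcal A_{\kappa'}$ for all $i$, and $\Gamma\ne\emptyset$.

(H2) $\gamma>0$, $\gamma\|A\|^2<1-\kappa$, and $0<\inf_n\alpha_n\le\sup_n\alpha_n<1-\kappa'$.

(H3) $t_n\in(0,1)$, $t_n\to0$ and $\sum t_n=\infty$. Moreover, $\delta_n\le\delta_n'+\delta_n''$ for nonnegative sequences with $\delta_n'=o(t_n)$ and $\sum\delta_n''<\infty$.

By Lemma 2.2, $\Gamma$ is closed and convex. Hence there is a unique $x^*$ with $x^*=P_\Gamma f(x^*)$. Equivalently, $x^*\in\Gamma$ solves the hierarchical variational inequality
$$\langle f(x^*)-x^*,z-x^*\rangle\le0,\qquad z\in\Gamma.\tag{3.1}$$

**Theorem 3.1** *Fix $N\ge1$ and sequences $(a_n)$, $(b_n)$ of positive integers. The following are equivalent.*

(i) *All $2N$ exponent sequences are nonresonant.*

(ii) *All $2N$ exponent sequences satisfy* (B1) *and* (B2) *for some $L$.*

(iii) *For all spaces, mappings and parameters satisfying* (H1)–(H3), *every contraction $f$ and every $x_1$, iteration* (1.3) *converges strongly to the solution $x^*$ of* (3.1).

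(iv) *Statement* (iii) *holds in the following special case: $H_1=H_2=\mathbb R^2$, $A=I$, one of the $2N$ mappings is a rotation and the others are the identity, $\gamma=\alpha_n=\frac14$, $f$ is constant, and $(t_n)$ is nonincreasing.*

*Proof* Lemma 2.3 gives (i)$\Leftrightarrow$(ii), and (iii)$\Rightarrow$(iv) is immediate. Steps (I)–(III) prove (ii)$\Rightarrow$(iii), and Step (IV) proves (iv)$\Rightarrow$(i).

(I) *The basic estimates.*

Let $p\in\Gamma$, and put
$$r_n=Ax_n-T_{i(n)}^{b_n}Ax_n,\qquad s_n=u_n-S_{i(n)}^{a_n}u_n,\qquad\varepsilon_n=(\|r_n\|^2+\|s_n\|^2)^{1/2}.$$
Expand the squares and use (2.2). Since $\gamma\|A\|^2\le1$ and $\alpha_n\le1$,
$$\|u_n-p\|^2\le k_{b_n}(T_{i(n)})\|x_n-p\|^2-\gamma(1-\kappa-\gamma\|A\|^2)\|r_n\|^2,$$
$$\|y_n-p\|^2\le k_{a_n}(S_{i(n)})\|u_n-p\|^2-\alpha_n(1-\kappa'-\alpha_n)\|s_n\|^2.$$
By (H2), there is $c>0$ such that
$$\|y_n-p\|^2\le(1+\delta_n)\|x_n-p\|^2-2c\varepsilon_n^2.\tag{3.2}$$

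Let $\lambda<1$ be a Lipschitz constant of $f$. Then
$$\|x_{n+1}-p\|\le\big(1-(1-\lambda)t_n+\delta_n\big)\|x_n-p\|+t_n\|f(p)-p\|.$$
For large $n$ we have $\delta_n'\le(1-\lambda)t_n/2$, and so
$$\|x_{n+1}-p\|\le(1+\delta_n'')\max\Big\{\|x_n-p\|,\frac{2\|f(p)-p\|}{1-\lambda}\Big\}.$$
Thus $(x_n)$ is bounded. By (3.2), so are $(y_n)$ and $(\varepsilon_n)$. From (1.3), for a constant $M$,
$$\|u_n-x_n\|+\|x_{n+1}-x_n\|\le M(\varepsilon_n+t_n).\tag{3.3}$$

Put $E_n=\|x_n-x^*\|^2$, $h_n=2\langle f(x^*)-x^*,x_n-x^*\rangle$ and $\sigma=1-\lambda^2$. Enlarge $M$ so that $E_n\le M$ and $|h_n|\le M$. The inequality $\|v+w\|^2\le\|v\|^2+2\langle w,v+w\rangle$ gives
$$E_{n+1}\le\|t_n(f(x_n)-f(x^*))+(1-t_n)(y_n-x^*)\|^2+t_nh_{n+1}.$$
By convexity and (3.2), whenever $t_n\le\frac12$,
$$E_{n+1}\le(1-\sigma t_n)E_n+t_nh_{n+1}+M\delta_n-c\varepsilon_n^2.\tag{3.4}$$

(II) *Let $W=N(L+1)$. If $n_j\to\infty$, $x_{n_j}\rightharpoonup z$ and $\varepsilon_{n_j+k}\to0$ for $0\le k<W$, then $z\in\Gamma$.*

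By (3.3), $x_n-x_{n_j}$ and $u_n-x_{n_j}$ tend to $0$ uniformly for $n_j\le n<n_j+W$. This window contains $L+1$ consecutive uses of each index $i$. For these uses, (2.3) gives
$$\|x_{n_j}-S_i^{a_n}x_{n_j}\|\to0,\qquad\|Ax_{n_j}-T_i^{b_n}Ax_{n_j}\|\to0.$$
Since $Ax_{n_j}\rightharpoonup Az$, Lemma 2.4 yields $S_iz=z$ and $T_iAz=Az$.

(III) *We prove that $E_n\to0$.*

Fix $\eta>0$. There is $\omega>0$ such that, for all large $n$,
$$h_{n+1}\le\sigma\eta\qquad\text{or}\qquad\sum_{k=0}^{W-1}\varepsilon_{n+k}^2\ge\omega.$$
Otherwise Step (II) and (3.3) would give a subsequence with $x_{n_j+1}\rightharpoonup z\in\Gamma$ and $h_{n_j+1}>\sigma\eta$, contrary to (3.1).

Also $M\delta_n'\le\sigma\eta t_n$ for large $n$. For such $n$, (3.4) therefore implies
$$E_{n+1}-E_n\le\sigma t_n(2\eta-E_n)+M\delta_n''-c\varepsilon_n^2+\frac{Mt_n}{\omega}\sum_{k=0}^{W-1}\varepsilon_{n+k}^2.$$
Put $\tau_l=\sup_{n\ge l}t_n$, and take $l$ so large that also $MW\tau_l/\omega\le c$. Sum over $l\le n<m$. The negative terms $-c\varepsilon_n^2$ absorb all the positive residual terms with index below $m$. Thus, for every $m>l$,
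$$E_m\le E_l+\sigma\sum_{n=l}^{m-1}t_n(2\eta-E_n)+\psi_l,\tag{3.5}$$
where
$$\psi_l=M\sum_{n\ge l}\delta_n''+\frac{MW^2\tau_l}{\omega}\sup_n\varepsilon_n^2\to0.$$

Since $\sum t_n=\infty$, (3.5) forces $E_l\le3\eta$ for infinitely many $l$. We finish with a last-index argument in the spirit of Maingé [20]. If $m$ is large and $E_m>3\eta$, let $l<m$ be the last index with $E_l\le3\eta$. Then (3.5) gives $E_m\le3\eta+2\eta t_l+\psi_l$, and $l\to\infty$ as $m\to\infty$. Hence $\limsup E_m\le3\eta$. As $\eta$ is arbitrary, (iii) follows.

(IV) *Necessity.*

Suppose that one exponent sequence has $R_L(\theta)\ne\emptyset$ for all $L$, where $\theta\notin\mathbb Z$. Each of these sets is unbounded, because $l\in R_{L+s}(\theta)$ implies $l+s\in R_L(\theta)$.

Identify $\mathbb R^2$ with $\mathbb C$. In the setting of (iv), let the mapping with this exponent sequence be multiplication by $e(\theta)$, and let $f\equiv1$. Then $\Gamma=\{0\}$, $\delta_n=0$, and (H1), (H2) hold with $\kappa=\kappa'=\frac12$. We have $y_n=\zeta_nx_n$, where $\zeta_n=\frac34+\frac14e(m\theta)$ if the rotation is used at step $n$ with exponent $m$, and $\zeta_n=1$ otherwise. In the first case $|1-\zeta_n|\le2|m\theta|_{\mathbb T}$.

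We can therefore choose successive disjoint intervals $I_j=[n_j,n_j+jN)$, each consisting of $j$ sweeps, such that
$$\sum_{n\in I_j}|1-\zeta_n|\le2^{-j}.\tag{3.6}$$
Set $t_n=1/(jN+1)$, where $j$ is the least index with $n<n_j+jN$. These weights are nonincreasing and satisfy (H3). We have $|x_n|\le\max\{1,|x_1|\}$ and
$$x_{n+1}-1=(1-t_n)(x_n-1)+(1-t_n)(\zeta_n-1)x_n.$$
By (3.6),
$$x_{n_j+jN}-1=\Big(1-\frac1{jN+1}\Big)^{jN}(x_{n_j}-1)+O(2^{-j}).$$
If $x_n\to0$, this would give $1=\exp(-1)$. So (iv) fails. $\square$

We turn to the unanchored iteration, which is the setting of [6].

**Theorem 3.2** *Assume* (H1), (H2), *$t_n=0$ and $\sum\delta_n<\infty$. If all exponent sequences are nonresonant, then $(x_n)$ converges weakly to a point of $\Gamma$.*

*The convergence is strong if, in addition, for some $i$ the combinations in* (B1) *for the exponents of $S_i$ can all be given the same value $d$, and $S_i^d$ is semicompact.*

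*Proof* By (3.2), $\lim\|x_n-p\|$ exists for every $p\in\Gamma$, and $\sum\varepsilon_n^2<\infty$. Estimate (3.3) and Step (II) remain valid, so every weak cluster point lies in $\Gamma$. Opial's lemma gives weak convergence to some $p\in\Gamma$.

Under the additional assumption, the residual estimates of Step (II) and (2.4) give $x_n-S_i^dx_n\to0$. Hence a subsequence converges in norm to $p$, and so $\lim\|x_n-p\|=0$. $\square$

**Remark 3.3** The statement of [6, Theorem 3.1] has no summability hypothesis and does not keep $\alpha_n$ away from the endpoints. Its proof, however, replaces $k_n$ by $1$, and needs bounds on $\alpha_n$ to conclude that the residuals tend to $0$.

For $t_n=0$ we do not claim that nonresonance is necessary for each individual choice of exponents. It is necessary for polynomial exponents (Corollary 4.1), and in general in the following sense. Call a *thinning* the list of exponents obtained by keeping only successive disjoint runs of sweeps whose lengths tend to infinity. By Lemma 2.3, thinning preserves nonresonance, so Theorem 3.2 applies to every thinning of a nonresonant list. For a resonant list, keep only the intervals $I_j$ of Step (IV). Since $|\zeta_n|\ge\frac12$, (3.6) shows that the unanchored iteration started at $x_1\ne0$ has a nonzero limit, although $\Gamma=\{0\}$.

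Theorem 3.1 concerns all admissible weights. For weights of order $1/n$ and a smaller class of mappings, more exponents are allowed.

**Theorem 3.4** *Assume* (H1) *and* (H2). *Let all $S_i$ and $T_i$ be asymptotically nonexpansive, and let all exponent sequences be nonresonant in density.*

(a) *If* (H3) *holds and $0<\inf_nnt_n\le\sup_nnt_n<\infty$, then $x_n\to x^*$, the solution of* (3.1).

(b) *If $t_n=0$ and $\sum\delta_n<\infty$, then $(x_n)$ converges weakly to a point of $\Gamma$ along a set of density one.*

*Proof* In both cases $(x_n)$ is bounded and $\varepsilon_n\to0$ in density. In case (b) this follows from (3.2). In case (a), summing (3.4) gives $\sum_{n\le m}\varepsilon_n^2=o(m)$.

Put $z_l=x_{lN+1}$. By (3.3) and (2.3), the sequences
$$\max_{1\le k\le N+1}\|x_{lN+k}-z_l\|,\qquad\|z_l-S_i^{a_{lN+i}}z_l\|,\qquad\|Az_l-T_i^{b_{lN+i}}Az_l\|$$
tend to $0$ in density. Apply Lemma 2.5 to each $S_i$ with $(z_l)$, and to each $T_i$ with $(Az_l)$. Intersect the resulting $2N$ sets with a set of density one along which the first displayed sequence tends to $0$. The corresponding sweeps form a set $G$ of density one such that all weak cluster points of $(x_n)_{n\in G}$ lie in $\Gamma$.

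In case (b), $\lim\|x_n-p\|$ exists for all $p\in\Gamma$. Opial's lemma applied to $(x_n)_{n\in G}$ gives the conclusion.

In case (a), (3.1) shows that $h_n^+\to0$ in density. Since $t_n=O(1/n)$, this and (H3) give
$$\chi_l:=\sum_{n=l}^{2l-1}(t_nh_{n+1}^++M\delta_n)\to0.$$
Also $\sum_{n=l}^{2l-1}t_n\ge c_1:=\frac12\inf_nnt_n>0$. For large $l$, (3.4) yields
$$E_{2l}\le\exp(-\sigma c_1)E_l+\chi_l,\qquad\max_{l\le n\le2l}E_n\le E_l+\chi_l.$$
The first inequality gives $E_{2^j}\to0$, and the second then gives $E_n\to0$. $\square$

## 4 Applications

We now apply the results of Section 3 to specific exponents.

**Corollary 4.1** (Polynomials) *Suppose that each exponent sequence is a polynomial in $l$. Put $g_i=\gcd_{l\ge0}a_{lN+i}$, $g_i'=\gcd_{l\ge0}b_{lN+i}$, and*
$$\Gamma'=\{x:\ S_i^{g_i}x=x,\ T_i^{g_i'}Ax=Ax\ \text{ for all }i\}.$$
*Assume* (H1) *and* (H2). *If $t_n=0$ and $\sum\delta_n<\infty$, then $(x_n)$ converges weakly to a point of $\Gamma'$. If* (H3) *holds, it converges strongly to the fixed point of $P_{\Gamma'}f$. In either case, the limit lies in $\Gamma$ for all such data if and only if all $g_i$ and $g_i'$ equal $1$.*

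*Proof* Let $(m_l)$ be a polynomial of degree $D$ with positive integer values, whose greatest common divisor is $g$. Its $D$th difference is a positive constant. Its $(D+1)$st difference vanishes, so a common divisor of $D+1$ consecutive values divides all values. Hence $(m_l/g)$ satisfies (B1) and (B2). Apply Theorems 3.1 and 3.2 to the mappings $S_i^{g_i}$ and $T_i^{g_i'}$ with the divided exponents. This changes neither the iteration nor $\delta_n$.

If one of the divisors is $g>1$, take the corresponding mapping to be the plane rotation through $2\pi/g$, with $A$ and all other mappings equal to the identity. Then $y_n=x_n$ and $\Gamma=\{0\}$. With $x_1\ne0$ and $f\equiv x_1$, the iteration stays at $x_1$. $\square$

For the exponents $a_n=b_n=n$ of [6], we have $g_i=g_i'=\gcd(i,N)$. Corollary 4.1 thus identifies the problem solved by that iteration, and shows that it solves (1.1) for all admissible data exactly when $N=1$. The exponents $a_n=b_n=\lceil n/N\rceil$ work for every $N$, with $d=1$ in Theorem 3.2.

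**Corollary 4.2** (Arbitrarily slow asymptotic constants) *Assume* (H1) *and* (H2). *There are nonresonant exponent sequences, depending only on the constants $k_m$ of the mappings, for which $\sum\delta_n<\infty$. With these exponents, the unanchored iteration converges weakly to a point of $\Gamma$. The anchored iteration converges strongly to $x^*$ whenever $t_n\in(0,1)$, $t_n\to0$ and $\sum t_n=\infty$.*

*Proof* Choose $q_j$ such that $k_{q_j}$ and $k_{q_j+1}$ are at most $1+2^{-j}$ for all $2N$ mappings. Use $q_1,q_1+1,q_2,q_2+1,\dots$ as every exponent sequence. This pattern is of the kind allowed in [13], and it satisfies (B1) and (B2) with $L=2$. $\square$

**Corollary 4.3** (Linear recurrences) *Let the positive integers $m_l$ satisfy a linear recurrence whose minimal polynomial $P$ is monic with integer coefficients. Then $(m_l)$ is nonresonant if and only if $P$ vanishes at a root of unity and no prime divides all sufficiently late terms.*

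*Proof* Suppose that both conditions hold. Write $P=\Phi Q$, with $\Phi$ cyclotomic and $Q(X)=\sum c_kX^k\in\mathbb Z[X]$. The sequence $\sum_kc_km_{l+k}$ is periodic, and it is not identically zero because $P$ is minimal. This gives (B1). A prime dividing $\deg P$ consecutive terms divides all later terms, so (B2) holds as well.

Conversely, (B2) excludes a prime dividing all late terms. By (B1), some fixed combination $w_l=\sum_kc_km_{l+k}$ takes a fixed value $d\ge1$ infinitely often. The Skolem–Mahler–Lech theorem [21] states that the zero set of a complex linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions. Applied to $w_l-d$, it gives $r\ge0$ and $q\ge1$ with $w_{r+qs}=d$ for all $s\ge0$. This subsequence satisfies the recurrence with polynomial $\prod_\xi(X-\xi^q)$, where $\xi$ runs over the roots of $P$ with multiplicity. Hence $\xi^q=1$ for some root $\xi$. $\square$

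Thus $m_l=2^{l+1}-1$ is nonresonant, although consecutive terms never differ by $1$. The Fibonacci numbers and $2^l+3^l$ are resonant, although consecutive terms are coprime.

**Corollary 4.4** (Primes) *The increasing sequence of primes is nonresonant in density, but it is not nonresonant. If it is used for every exponent sequence, Theorem 3.4 therefore applies, whereas statement* (iv) *of Theorem 3.1 fails.*

*Proof* By Vinogradov's theorem [22, Chapter 21], the numbers $p\theta$, with $p$ running through the primes, are equidistributed modulo $1$ for irrational $\theta$. Hence $\bar d(R_L(\theta))\le2/L$. If $\theta$ has reduced denominator $q>1$, then $|p\theta|_{\mathbb T}\ge1/q$ for all primes $p>q$. This proves nonresonance in density.

Given $L$, choose a prime $q>L+L(L+1)^2$. Shiu's theorem [23] states that every reduced residue class contains arbitrarily long strings of consecutive primes. Take $L+1$ consecutive primes congruent to $L+1$ modulo $q$. Any integer combination of them with coefficients bounded by $L$ is congruent to $(L+1)s$ for some $|s|\le L(L+1)$. For $1\le d\le L$ we have $0<|d-(L+1)s|<q$, so the combination cannot equal $d$. Hence (B1) fails for every $L$. $\square$
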